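# Resmax Is a Non-Expansion: A Proof by Cross-Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

Resmax is a soft-greedy operator for reinforcement learning in which the probability of an action decreases with its gap to the best action-value. Miahi et al. (2023) showed that it is a non-expansion in the max norm, by computing its partial derivatives case by case and applying a gradient criterion for Lipschitz constants. In this note, we obtain their theorem by subtracting two fractions. The subtraction expresses the difference of two resmax values as a weighted average of the difference of the two maxima and the differences of the individual action-values. None of these exceeds the max-norm distance in absolute value, so neither does their average. The proof covers any finite number of actions, all real action-values and every exploration parameter $\eta \ge 0$. It uses no derivatives, no outside results and no case distinction for ties.

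## 1 Introduction

Value-based methods summarize the action-values of the next state by a single number. When this summary is a non-expansion and the discount is below 1, the Bellman update is a contraction and has a unique fixed point (Littman & Szepesvári, 1996). The max and $\varepsilon$-greedy operators have this property. The Boltzmann softmax does not, which led Asadi & Littman (2017) to propose mellowmax. Miahi et al. (2023) later introduced resmax, adapting a sampling rule from contextual bandits (Abe & Long, 1999; Foster & Rakhlin, 2020). Their main theoretical result, Property 5.1, is that resmax is a non-expansion.

Their argument is the only earlier proof that we know. It invokes a theorem of Paulavičius & Žilinskas (2006) to reduce the claim to a bound on the $\ell_1$ norm of the gradient. It then differentiates the operator in maximal and non-maximal coordinates, determines the signs of the derivatives, and sums them, once for a unique maximizer and once for ties. Ties are a real obstacle for this approach: the argument assumes differentiability, which can fail there (Appendix A). Completing it takes a further step, such as applying the gradient bound piecewise along a segment.

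In this work, we compare the two inputs directly. We never ask which action attains the maximum, so ties play no role. One cross-multiplication replaces the gradient criterion, the derivatives and the case analysis. The full proof consists of Equations 2, 4 and 5 below.

**Remark:** The theorem is due to Miahi et al. (2023), as is the rewriting of resmax in terms of gaps (their Equation 10), which we rederive in one line. Our identity is an exact finite-difference counterpart of their gradient calculation. The last step, that an average of non-expansions is a non-expansion, is the standard argument for $\varepsilon$-greedy in the framework of Littman & Szepesvári (1996). What we add is that this step still applies to resmax, with explicit weights that depend on both inputs.

## 2 Background

Fix a state with $A \ge 1$ actions, and write its action-values as $x \in \mathbb{R}^A$. All sums run over $i = 1, \dots, A$. An operator $f : \mathbb{R}^A \to \mathbb{R}$ is a *non-expansion* if

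$$|f(x) - f(y)| \le \|x-y\|_\infty \doteq \max_i |x_i - y_i| \qquad \text{for all } x, y \in \mathbb{R}^A .$$

Let $m \doteq \max_i x_i$, and call $u_i \doteq m - x_i \ge 0$ the *gap* of action $i$. For an exploration parameter $\eta > 0$, the resmax policy gives each non-greedy action the probability

$$\pi_i \doteq \frac{1}{A + u_i/\eta} \qquad (u_i > 0), \tag{1}$$

and shares the remaining probability equally among the greedy actions. The resmax operator is the expected action-value, $\mathrm{rm}(x,\eta) \doteq \sum_i \pi_i x_i$. Since the probabilities sum to 1 and greedy actions have zero gap,

$$\mathrm{rm}(x,\eta) = m - \sum_i \pi_i u_i = m - \sum_i \frac{u_i}{A + u_i/\eta}. \tag{2}$$

Each term of the last sum lies in $[0,\eta]$, so resmax tends to the max as $\eta \to 0$. Following Miahi et al. (2023), we take this limit as the meaning of $\eta = 0$, that is, $\mathrm{rm}(x,0) \doteq m$.

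## 3 Resmax Is a Non-Expansion

*Property* 3.1 (Miahi et al., 2023, Property 5.1). For every $A \ge 1$, every $\eta \ge 0$ and all $x, y \in \mathbb{R}^A$,

$$|\mathrm{rm}(x,\eta) - \mathrm{rm}(y,\eta)| \le \|x-y\|_\infty . \tag{3}$$

*Proof.* Let $d \doteq \|x-y\|_\infty$, $m \doteq \max_i x_i$ and $n \doteq \max_i y_i$. Taking maxima in $y_i - d \le x_i \le y_i + d$ gives $|m-n| \le d$, which is the claim for $\eta = 0$.

For $\eta > 0$, the gaps $u_i \doteq m - x_i$ and $v_i \doteq n - y_i$ are nonnegative. Cross-multiplying,

$$\frac{u_i}{A + u_i/\eta} - \frac{v_i}{A + v_i/\eta} = w_i\,(u_i - v_i), \qquad w_i \doteq \frac{A}{(A + u_i/\eta)(A + v_i/\eta)} \in \Big[0, \frac1A\Big]. \tag{4}$$

Since $u_i - v_i = (m-n) - (x_i - y_i)$, Equations 2 and 4 give

$$\mathrm{rm}(x,\eta) - \mathrm{rm}(y,\eta) = \Big(1 - \sum_i w_i\Big)(m-n) + \sum_i w_i\,(x_i - y_i). \tag{5}$$

There are $A$ weights $w_i$, each in $[0,1/A]$. The right-hand side is therefore a convex combination of numbers in $[-d,d]$, and so it lies in $[-d,d]$. $\qquad\square$

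Equation 5 has a simple reading. For the $\varepsilon$-greedy operator, $(1-\varepsilon)\max_i x_i + \frac{\varepsilon}{A}\sum_i x_i$, the same equation holds with the constant weights $w_i = \varepsilon/A$. Between any two inputs, resmax therefore changes just like an $\varepsilon$-greedy operator with a suitable non-uniform exploration distribution. When $y = x$, our weights become $A\eta^2/(A\eta+u_i)^2$, the expressions that Miahi et al. (2023) obtain by differentiation.

The identity also gives more than Equation 3. The number $m-n$ lies between the smallest and largest entries of $x-y$, so for every $\eta \ge 0$,

$$\min_i\,(x_i - y_i) \;\le\; \mathrm{rm}(x,\eta) - \mathrm{rm}(y,\eta) \;\le\; \max_i\,(x_i - y_i). \tag{6}$$

Thus resmax is monotone, and adding a constant to every action-value adds that constant to the output. In particular, the Lipschitz constant 1 is attained. This agrees with the principle of Crandall & Tartar (1980) that a map commuting with the addition of constants is a max-norm non-expansion exactly when it is monotone. Lee & Na (2024) apply that principle to max, log-sum-exp and mellowmax. Our proof does not need it, because Equation 5 yields monotonicity and non-expansion at once.

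## 4 Conclusion

The non-expansion property of resmax follows from one algebraic fact: the penalty $t/(A+t/\eta)$ attached to a gap $t \ge 0$ has all of its difference quotients in $[0,1/A]$. Any penalty with this property gives a non-expansion, by the same two displayed equations. This provides a one-variable test for designing other gap-based operators, and Appendix B applies it to powers of the gap.

## A Is Resmax Differentiable at Ties?

Not in general. Neither this appendix nor the next is needed for Property 3.1.

Take $A = 3$, $\eta = 1$ and $x(t) = (t, 0, -1)$ with $|t| < 1$. By Equation 2,

$$\mathrm{rm}(x(t),1) = \begin{cases} \dfrac{t}{3-t} - \dfrac14 & \text{if } t \le 0, \\[2ex] t - \dfrac{t}{3+t} - \dfrac{1+t}{4+t} & \text{if } t \ge 0. \end{cases}$$

At $t=0$, the left derivative is $1/3$, while the right derivative is $1 - 1/3 - 3/16 = 23/48$. Hence resmax has no gradient at $(0,0,-1)$.

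## B Which Powers of the Gap Give a Non-Expansion?

Miahi et al. (2023, Appendix B.1) also consider replacing $u_i$ by $u_i^p$ in Equation 1, for $p > 0$. As in Equation 2, the resulting operator is

$$\mathrm{rm}_p(x,\eta) = m - \sum_i h(u_i), \qquad h(t) \doteq \frac{t}{A + t^p/\eta}.$$

They show that non-expansion fails for $p > 1$, and do not analyze $p < 1$. The argument of Section 3 shows that it holds throughout that remaining range.

*Property* B.1. Let $A \ge 2$, $\eta > 0$ and $p > 0$. Then $\mathrm{rm}_p(\cdot,\eta)$ is a non-expansion if and only if $p \le 1$.

*Proof.* Suppose $p \le 1$. For $t > 0$, the function $1/h(t) = A/t + t^{p-1}/\eta$ is positive and decreasing, and $h(0) = 0$. So $h$ is increasing on $[0,\infty)$, and for $u > v \ge 0$,

$$0 \le h(u) - h(v) \le \frac{u - v}{A + u^p/\eta} \le \frac{u-v}{A}.$$

For any two gaps we can therefore write $h(u_i) - h(v_i) = w_i(u_i - v_i)$ with $w_i \in [0,1/A]$, taking $w_i = 0$ when $u_i = v_i$. Equation 5 then holds for $\mathrm{rm}_p$, and the proof of Property 3.1 finishes unchanged.

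Suppose $p > 1$. Then $h(1) > 0$ and $h(t) \to 0$ as $t \to \infty$, so some $s > 0$ satisfies $h(1+2s) < h(1)$. Set

$$x = (0,\,-1-2s,\,\dots,\,-1-2s), \qquad y = (-s,\,-1-s,\,\dots,\,-1-s).$$

Then $\|x-y\|_\infty = s$, whereas

$$\mathrm{rm}_p(x,\eta) - \mathrm{rm}_p(y,\eta) = s + (A-1)\big(h(1) - h(1+2s)\big) > s. \qquad\square$$
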